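\documentclass[onecolumn,amsmath,amssymb,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gate}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Gate coarse-graining and the leading finite-width correction to trained ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The leading finite-width correction to the training of a smooth neural network is given by an expansion in the inverse width $1/m$. This expansion does not apply to ReLU networks, whose correction has remained unknown. We determine it for gradient descent at any fixed depth and any stable step size, from initialization to the end of training. First, we prove that the network stays within $O(m^{-1/2})$ of its linearization at all times. Second, we show that the term of order $m^{-1/2}$ comes entirely from neurons near their activation thresholds, and we derive a closed equation for these neurons that gives the term explicitly. Third, we prove that it survives averaging over initializations. The mean change of the tangent kernel is of order $m^{-1/2}$, contrary to the predicted $1/m$, and an infinite ensemble of fully trained networks differs from kernel regression at the same order. A two-layer example is solved in closed form.
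\end{abstract}

\maketitle

An infinitely wide neural network in the neural tangent kernel (NTK) scaling is trained as a linear model~\cite{Jacot,Lee}. A network of finite width $m$ is not, and the first correction in the width describes how it departs from a kernel method. For smooth activations this correction has been computed. For the rectified linear unit (ReLU), two questions have remained open. How large is the leading correction to the trained network? Does it obey a closed law that can be followed to the end of training?

Several approaches to these questions exist. For activations with a Lipschitz derivative, Lee \emph{et al.}~\cite{Lee} bounded the change of the NTK by $O(m^{-1/2})$, and their ReLU experiments suggested the smaller order $1/m$. Dyer and Gur-Ari~\cite{Dyer} derived, from a conjecture on correlation functions and a Taylor expansion, that the mean change is $O(1/m)$ under gradient flow and gradient descent. Huang and Yau~\cite{HuangYau} established a corresponding hierarchy for smooth networks, and Roberts, Yaida, and Hanin~\cite{PDLT} solved the dynamics at order $1/m$ to the end of training. These expansions differentiate the activation several times, and the obstruction posed by a kink is noted in Ref.~\cite{PDLT}. For ReLU, Hanin and Nica~\cite{HaninNica} analyzed the first kernel update on one input, and Geiger \emph{et al.}~\cite{Geiger} observed nonsmooth kernel evolution numerically. Rigorous trajectory bounds count the neurons that can switch on or off. This gives $O(m^{-1/2})$ for one hidden layer~\cite{Du}, but weaker powers for deep networks~\cite{AllenZhu,Arora}. For example, a recent bound on the linearization error, explicit in depth and training time, has order $m^{-1/6}$~\cite{Zhou}. None of these bounds identifies a leading term. Recently, Wang, Li, Duan, and Wang~\cite{Wang} showed that the outputs and the kernel of a two-layer ReLU network follow a closed system for a few moments per activation pattern, as long as no gate switches. We likewise separate fixed-pattern dynamics from gate events.

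In this letter, we answer both questions in three steps: (i) \emph{size}, a bound on the correction that is uniform in time; (ii) \emph{closure}, an autonomous equation for the gate events that determines the correction; and (iii) \emph{sharpness}, a proof that the correction does not vanish, even on average.

\emph{The network and its linearization.---}
Let $\sigma(z)=s(z)z$, where the gate $s(z)$ equals $\sigma_+$ for $z>0$ and $\sigma_-$ for $z\le0$. Put $\kappa=\sigma_+-\sigma_-$ and $\bar s=(\sigma_++\sigma_-)/2$, and assume $\kappa\ne0$. This includes ReLU with any gain and leaky ReLU. Fix nonzero inputs $x_1,\dots,x_N\in\RR^d$, no two of which are proportional. A network with $L\ge1$ hidden layers of width $m$ has outputs $u_j=z_j^{L+1}\in\RR$, where
\begin{equation}
z_j^1=W^1x_j,\qquad h_j^\ell=\sigma(z_j^\ell),\qquad z_j^{\ell+1}=m^{-1/2}W^{\ell+1}h_j^\ell .
\end{equation}
The entries of $\theta=(W^1,\dots,W^{L+1})$ are initially independent standard Gaussians. Some of the inputs are training inputs with labels $y_j$, and the others are test inputs. Let $\chi$ be the projection onto the training coordinates. Gradient descent on the squared loss reads
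\begin{equation}
\theta_{t+1}=\theta_t+\eta\sum_jr_j(t)\nabla u_j(\theta_t),\qquad r(t)=\chi\,(y-u(t)),
\end{equation}
where $\nabla$ is computed by backpropagation with $\sigma'=s$. The empirical NTK is $K_{jk}(t)=\nabla u_j(\theta_t)\cdot\nabla u_k(\theta_t)$. The linearized network starts from $u^\lin(0)=u(0)$ and obeys $u^\lin(t+1)=u^\lin(t)+\eta K(0)\chi(y-u^\lin(t))$.

The infinite-width covariances are the usual ones. Start from $\Sigma^0_{jk}=\Theta^1_{jk}=x_j\cdot x_k$ and $B^{L+1}_{jk}=1$. For $1\le\ell\le L$, take $Z\sim\mathcal N(0,\Sigma^{\ell-1})$ and $S_j=s(Z_j)$, and set
\begin{equation}
\Sigma^\ell_{jk}=\EE\,\sigma(Z_j)\sigma(Z_k),\quad P^\ell_{jk}=\EE\,S_jS_k,\quad
\Theta^{\ell+1}_{jk}=\Sigma^\ell_{jk}+P^\ell_{jk}\Theta^\ell_{jk},\quad B^\ell_{jk}=P^\ell_{jk}B^{\ell+1}_{jk}.
\label{eq:cov}
\end{equation}
The limiting NTK $\Theta=\Theta^{L+1}$ is positive definite. We denote its training block by $\Theta_\tr$ and assume the stability condition $0<\eta\lambda_{\max}(\Theta_\tr)<2$. Throughout, $m\to\infty$ with the data, $L$, $\sigma$, and $\eta$ fixed, and the positive constants $C,c$ depend only on these fixed quantities. An event has \emph{overwhelming probability} if its complement has probability $O(m^{-D})$ for every $D$.

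\begin{theorem}[Uniform linearization]\label{thm:size}
There is $q<1$ such that, with overwhelming probability, the following hold for all $t\ge0$. The residual satisfies $\|r(t)\|\le q^t\|r(0)\|$. With $R=1+\|r(0)\|$, at most $CR\sqrt m$ gates differ from their initial values, and
\begin{equation}
\|K(t)-K(0)\|\le CR\,m^{-1/2},\qquad \|u(t)-u^\lin(t)\|\le CR^2m^{-1/2}.
\end{equation}
\end{theorem}

The moments of $R$ are bounded in $m$, so no logarithm is lost. The difficulty in a deep network is feedback: switched gates change the gradient, and this moves other preactivations across zero. We show that the feedback cannot sustain more than order $\sqrt m$ switches. All three theorems are proved in the Appendix.

\emph{Closure through gate events.---}
The moment equations of Ref.~\cite{Wang} describe the motion between gate events. For one hidden layer, $K$ is a linear function of the second moments of the weights in each activation pattern. In the present scaling and with the gates fixed, these moments change at a rate $m^{-1/2}$ times the mixed moments of output and input weights. The mixed moments are odd in the output weights and vanish at infinite width. Thus motion within a fixed pattern contributes nothing at order $m^{-1/2}$. The same cancellation holds at every depth, by Eq.~(\ref{eq:odd}) below. What remains is the transfer of neurons between patterns. We therefore add to the macroscopic state the distribution of the neurons whose preactivation is of order $m^{-1/2}$.

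Fix an input $j$. In layer $\ell$, take independent vectors $Z\sim\mathcal N(0,\Sigma^{\ell-1})$, $G\sim\mathcal N(0,B^{\ell+1})$, and $\Xi\sim\mathcal N(0,\mathsf C^{\ell,j})$ in $\RR^N$, and define recursively
\begin{equation}
V_k=\Theta^\ell_{jk}S_kG_k+\Xi_k,\qquad \mathsf C^{1,j}=0,\qquad \mathsf C^{\ell+1,j}_{kk'}=\EE\,[S_j^2V_kV_{k'}].
\label{eq:V}
\end{equation}
Here $G$ is the backpropagated signal of a neuron, and $V_k$ is the response of its preactivation on input $j$ to a residual on input $k$. Let $\bar V$ be $V$ with $S_j$ replaced by the midpoint $\bar s$. On the scale $\zeta=\sqrt m\,z$ the initial preactivations are uniformly spread, so we define the \emph{gate average}
\begin{equation}
\gate{f}_j=\sum_{\ell=1}^Lp^\ell_j\int_\RR\EE\big[f(\ell,\zeta_0,G,\bar V)\,\big|\,Z_j=0\big]\dd\zeta_0,\qquad p_j^\ell=(2\pi\Sigma^{\ell-1}_{jj})^{-1/2}.
\end{equation}
For an initial residual $r=\chi r$, let $r^\circ(t)=(I-\eta\chi\Theta)^tr$. The \emph{gate equation} is the scalar recursion
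\begin{equation}
\zeta_{t+1}=\zeta_t+\eta\,r^\circ(t)\cdot\bar V+\eta\,r_j^\circ(t)\,\Theta^\ell_{jj}G_j\,[s(\zeta_t)-\bar s].
\label{eq:gate}
\end{equation}
Its last term is the action of a gate on itself. With $\delta s_t=s(\zeta_t)-s(\zeta_0)$, we retain three gate moments,
\begin{equation}
M_{jk}(t)=\gate{\delta s_t\,G_j\bar V_k}_j,\qquad Q_j(t)=\gate{\delta s_t\,G_j\zeta_t}_j,\qquad U_j(t)=\tfrac12\gate{\delta s_t^2\,\Theta^\ell_{jj}G_j^2}_j .
\label{eq:moments}
\end{equation}
They determine a matrix $\Gamma(t;r)=M(t)+M(t)^{\mathsf T}$, and a vector $\psi(t;r)$ through
\begin{equation}
\psi(t)=F(t)-\eta\Theta\chi\sum_{\tau<t}\psi(\tau),\qquad
F_k(t)=Q_k(t)+\eta\sum_{\tau<t}\Big[\sum_jr^\circ_j(\tau)M_{jk}(\tau)-r^\circ_k(\tau)U_k(\tau)\Big].
\label{eq:psi}
\end{equation}
None of these objects depends on $m$.

\begin{theorem}[Leading finite-width correction]\label{thm:closure}
With overwhelming probability,
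\begin{align}
u(t)&=u^\lin(t)+m^{-1/2}\,\psi(t;r(0))+O(m^{-1/2-c}) &&\text{uniformly for }0\le t\le\infty,\\
K(t)&=K(0)+m^{-1/2}\,\Gamma(t;r(0))+O(m^{-1/2-c}) &&\text{uniformly for }0\le t\le c\log m.
\end{align}
For the fully trained network, $\psi(\infty)=F(\infty)-\Theta_{\cdot,\tr}\Theta_\tr^{-1}F_\tr(\infty)$.
\end{theorem}

Thus the leading correction depends on the random weights only through the initial outputs.

As an example, take ReLU, $L=1$, $\eta\le1$, one unit training input $x_1$, and a unit test input $x_2$ at an angle $\varphi\in(0,\pi)$ from it. Then $\Theta_{11}=1$, $\Xi=0$, and all entries of $G$ equal one standard Gaussian $a$. Put $\rho_t=[1-(1-\eta)^t]\,r$, with $r=y_1-u_1(0)$. By Eq.~(\ref{eq:gate}), an inactive gate on $x_1$ never moves, and an active one has closed by time $t$ exactly when $0<\zeta_0\le-a\rho_t$. Since $p_1^1\,\EE|a|^3=2/\pi$, we get $M_{11}=-U_1=-|\rho_t|/(2\pi)$ and $M_{12}=M_{11}\cos\varphi$, while $Q_2=0$ by symmetry. Each closed gate contributes $-a(\zeta_0+ar)$ to $F_1(\infty)$, so $F_1(\infty)=-r|r|/(2\pi)$. Hence
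\begin{equation}
\Gamma_{11}(t)=-\frac{|\rho_t|}{\pi},\qquad
\psi_2(\infty)=\frac{r|r|}{2\pi}\left[\frac{\sin\varphi+2(\pi-\varphi)\cos\varphi}{2\pi}-\frac{1-\eta}{2-\eta}\cos\varphi\right].
\end{equation}
Both expressions are nonanalytic in $r$, so no Taylor expansion in the residual can produce them. They persist as $\eta\to0$.

\emph{Sharpness and ensemble bias.---}
The random fluctuations of $K(0)$ also have order $m^{-1/2}$, but they average out. The gate correction does not. Let $\Omega$ be the event on which the conclusions of Theorems~\ref{thm:size} and~\ref{thm:closure} hold and $\|K(0)-\Theta\|\le m^{-2/5}$. It has overwhelming probability. Let $\mathsf r=\chi(y-Z)$ with $Z\sim\mathcal N(0,\Sigma^L)$ be the limiting initial residual.

\begin{theorem}[Kernel drift and ensemble bias]\label{thm:sharp}
\emph{(a) Kernel drift.} For every fixed $t$, $\sqrt m\,\EE[K(t)-K(0)]\to\EE\,\Gamma(t;\mathsf r)$. For every residual $r$, one has $r^{\mathsf T}\Gamma(1;r)\,r\le0$. If $\bar s\ne0$, as for ReLU, the inequality is strict outside finitely many hyperplanes, and $\EE\,\Gamma(1;\mathsf r)\neq0$ for Lebesgue-almost every label vector.

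\emph{(b) Ensemble bias.} The fully trained outputs satisfy
\begin{equation}
\EE[u(\infty)\mid\Omega]=\Theta_{\cdot,\tr}\Theta_\tr^{-1}y_\tr+m^{-1/2}\,\EE\,\psi(\infty;\mathsf r)+O(m^{-1/2-c}).
\label{eq:bias}
\end{equation}
If $d\ge2$ and $\eta\lambda_{\min}(\Theta_\tr)\le1$, there are test inputs, arbitrarily close to the training set, at which the coefficient of $m^{-1/2}$ is nonzero for almost every label vector.
\end{theorem}

The exponent in Theorem~\ref{thm:size} is therefore optimal for ReLU at every depth. The sign in part (a) comes from the last term of Eq.~(\ref{eq:gate}). Half of the gates attract nearby preactivations and half repel them, and the attracting gates switch more often.

Part (a) shows that the prediction $\EE[K(t)-K(0)]=O(1/m)$ of Ref.~\cite{Dyer} fails for ReLU. It does not contradict the conjecture on correlation functions made there, because derivatives at initialization do not detect gate events. A term of order $1/m$ with a large coefficient may still dominate at moderate widths, as the experiments of Ref.~\cite{Lee} suggest. We do not estimate the crossover width.

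\emph{Conclusions.---}
We have determined the leading finite-width correction to gradient-descent training of deep ReLU networks. It has order $m^{-1/2}$, it follows from a closed scalar equation for the neurons at the gates, and it biases an infinite ensemble away from kernel regression. The formula for the outputs holds at all times, and the formula for the kernel holds for logarithmically many steps. The results concern a fixed finite set of inputs, fixed depth, and a fixed step size, which may be arbitrarily small. Continuous-time flow, whose solutions need not be unique at a gate, is not covered.

\appendix
\section{Appendix: Proofs of the three theorems}

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le(\log m)^CY$ with overwhelming probability, simultaneously for all indices involved. The constants $C,c$ may change from line to line. Products of vectors in $\RR^m$ are entrywise, and $\langle a,b\rangle=a\cdot b/m$. Network quantities without a prime or a time argument are taken at initialization.

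Put $A^\ell=W^\ell/\sqrt m$ for $\ell\ge2$, and $s_j^\ell=s(z_j^\ell)$. The backward pass is $g_j^L=(W^{L+1})^{\mathsf T}$, $d_j^\ell=s_j^\ell g_j^\ell$, and $g_j^{\ell-1}=(A^\ell)^{\mathsf T}d_j^\ell$. Let $\hat\Sigma^\ell_{jk}=\langle h_j^\ell,h_k^\ell\rangle$, $\hat P^\ell_{jk}=\langle s_j^\ell,s_k^\ell\rangle$, and $\hat B^\ell_{jk}=\langle d_j^\ell,d_k^\ell\rangle$, with $\hat\Sigma^0=\Sigma^0$ and $\hat B^{L+1}=B^{L+1}$. Then $K_{jk}(0)=\sum_{\ell=1}^{L+1}\hat B^\ell_{jk}\hat\Sigma^{\ell-1}_{jk}$.

An index $\alpha=(\ell,i,j)$ denotes hidden neuron $(\ell,i)$ on input $j$, and $\sum_{\alpha\in j}$ runs over the indices with input $j$. We set $J_j=\nabla u_j$ and $J_\alpha=\nabla z_\alpha$, and $J$ is the matrix with rows $J_\alpha$. The matrix $T_{\alpha\beta}=\partial z_\alpha/\partial h_\beta$ vanishes unless $\beta$ has the same input as $\alpha$ and lies in a lower layer. Note that $\partial u_j/\partial h_\alpha=g_\alpha/\sqrt m$ for $\alpha\in j$. The numbers $v_{\alpha k}=\sqrt m\,J_\alpha\cdot J_k$ form vectors $v^\ell_{jk}\in\RR^m$, which by the chain rule obey
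\begin{equation}
v^1_{jk}=\Sigma^0_{jk}d^1_k,\qquad v^{\ell+1}_{jk}=\hat\Sigma^\ell_{jk}d_k^{\ell+1}+A^{\ell+1}(s_j^\ell v^\ell_{jk}).
\label{eq:vrec}
\end{equation}
Finally, put $\bar v_{\alpha k}=v_{\alpha k}-\delta_{jk}(s_\alpha-\bar s)\Theta^\ell_{jj}g_\alpha$, and let $\bm g_\alpha\in\RR^N$ collect the backward signals of neuron $(\ell,i)$ on all inputs.

\subsection{Two lemmas on the initialization}

\begin{lemma}\label{lem:init}
We have $\EE K(0)=\Theta+O(m^{-3/4})$, and the following hold with overwhelming probability.

(a) The norms $\|A^\ell\|$, $\|h^\ell_j\|/\sqrt m$, $\|J\|$, $\|J_j\|$, and $\|T\|$ are at most $C$. The numbers $u_j$, $z_\alpha$, $g_\alpha$, and $v_{\alpha k}$ are $\prec1$. Moreover, $K(0)-\Theta\prec m^{-1/2}$ and $\langle h_l^\ell,s_j^\ell v^\ell_{jk}\rangle\prec m^{-c}$.

(b) For all $\tau\ge1$, $\#\{\alpha:|z_\alpha|\le\tau m^{-1/2}\}\le C\tau\sqrt m$. At most $Cm^{1/3}$ neurons have $|z_\alpha|\le m^{-1/3}$ on two different inputs.

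(c) Fix $C_1$. Simultaneously for all Lipschitz $f$ supported in the box of radius $(\log m)^{C_1}$,
\begin{equation}
\Big|m^{-1/2}\sum_{\alpha\in j}f(\ell,\sqrt m\,z_\alpha,\bm g_\alpha,\bar v_\alpha)-\gate f_j\Big|\le m^{-c}\,(\|f\|_\infty+\operatorname{Lip}f).
\end{equation}
\end{lemma}

\begin{proof}
The functions $w\mapsto\sigma(w\cdot x_j)$ are singular on distinct hyperplanes and hence linearly independent. So are the functions $s(w\cdot x_j)$. Thus $\Sigma^1$ and $P^1$ are positive definite. The same argument applies inductively to $\Sigma^\ell$ and $P^\ell$. By the Schur product theorem, $B^1,\dots,B^L$ and $\Theta$ are positive definite.

\emph{Forward pass.} Given the lower layers, the rows of $(z_1^\ell,\dots,z_N^\ell)$ are independent $\mathcal N(0,\hat\Sigma^{\ell-1})$ vectors. Gaussian expectations depend smoothly on a positive definite covariance. Bernstein's inequality and induction therefore give $\hat\Sigma^\ell-\Sigma^\ell\prec m^{-1/2}$ and $\hat P^\ell-P^\ell\prec m^{-1/2}$, together with $z_\alpha,u_j\prec1$. The Gaussian matrix bound $\|A^\ell\|\le3$ and the chain rule give the norm bounds in (a). Single entries and pairs of entries of a row have bounded densities. Chernoff's bound, applied to dyadic $\tau$, gives (b).

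We use the Gaussian conditioning rule~\cite{Bolthausen,Bayati,Yang}. Suppose that $A$ has independent $\mathcal N(0,1/m)$ entries and that $AX$ and $A^{\mathsf T}D$ have been revealed, each column of $X$ and $D$ being determined by what was revealed before it. Then, conditionally,
\begin{equation}
A=A\Pi_X+\Pi_DA\Pi_X^\perp+\Pi_D^\perp\tilde A\Pi_X^\perp ,
\label{eq:cond}
\end{equation}
where $\Pi_X,\Pi_D$ project onto the column spans and $\tilde A$ is a fresh copy of $A$. Below, $A=A^{\ell+1}$, $X=(h^\ell_l)_l$, and $D=(d_l^{\ell+1})_l$.

\emph{Backward pass.} We claim that $(g_k^\ell)_k$ differs entrywise by $O_\prec(m^{-1/2})$ from an array with independent $\mathcal N(0,B^{\ell+1})$ rows $G_i$, independent of all hidden preactivations. This is exact for $\ell=L$. Assume it for $\ell+1$. Then $\hat B^{\ell+1}-B^{\ell+1}$ and $\langle z_l^{\ell+1},d_k^{\ell+1}\rangle$ are $\prec m^{-1/2}$. At this stage only $AX$ is revealed, so
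\begin{equation}
g_k^\ell=\tilde A^{\mathsf T}d_k^{\ell+1}+X\beta,\qquad
\beta=(\hat\Sigma^\ell)^{-1}\big(\langle z_l^{\ell+1},d_k^{\ell+1}\rangle-\langle h_l^\ell,\tilde A^{\mathsf T}d_k^{\ell+1}\rangle\big)_l\prec m^{-1/2}.
\label{eq:back}
\end{equation}
The rows of $\tilde A^{\mathsf T}D$ are fresh standard Gaussian vectors multiplied by $(\hat B^{\ell+1})^{1/2}$. Replacing this factor by $(B^{\ell+1})^{1/2}$ proves the claim. In particular, $g_\alpha\prec1$ and $K(0)-\Theta\prec m^{-1/2}$.

Since $\langle s^\ell_js^\ell_kh^\ell_l,\tilde A^{\mathsf T}d_k^{\ell+1}\rangle\prec m^{-1/2}$, Eq.~(\ref{eq:back}) also shows that $\hat B^\ell_{jk}$ is within $O_\prec(1/m)$ of a variable with conditional mean $\hat P^\ell_{jk}\hat B^{\ell+1}_{jk}$. The conditional means of $\hat\Sigma^\ell$ and $\hat P^\ell$ are exact for $\ell=1$, and are smooth functions of $\hat\Sigma^{\ell-1}$ near $\Sigma^{\ell-1}$ otherwise. All these variables fluctuate by $O_\prec(m^{-1/2})$ and have polynomially bounded moments. Taylor expansion to second order and induction show that their means, and that of $K(0)$, are within $(\log m)^C/m$ of their limits.

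\emph{Response pass.} Fix $j$. We claim that entry $i$ of $v^\ell_{jk}$ equals $\Theta^\ell_{jk}s^\ell_{k,i}G_{i,k}+\Xi_{i,k}+O_\prec(m^{-c})$, where the rows $\Xi_i$ are independent $\mathcal N(0,\mathsf C^{\ell,j})$ vectors, independent of both previous passes. For $\ell=1$ this follows from Eq.~(\ref{eq:vrec}). Assume it for $\ell$, and put $w_k=s_j^\ell v^\ell_{jk}$. Because $G_i$ and $\Xi_i$ are centered and independent, Bernstein's inequality gives, up to errors $O_\prec(m^{-c})$,
\[
\langle h^\ell_l,w_k\rangle=0,\qquad \langle g_l^\ell,w_k\rangle=\Theta^\ell_{jk}P^\ell_{jk}B^{\ell+1}_{lk},\qquad \langle w_k,w_{k'}\rangle=\mathsf C^{\ell+1,j}_{kk'} .
\]
For $\ell<L$, apply Eq.~(\ref{eq:cond}) to $w_k$. The first term has entries $\prec m^{-c}$. The second is $D(\hat B^{\ell+1})^{-1}(\langle g_l^\ell,\Pi_X^\perp w_k\rangle)_l$, which equals $\Theta^\ell_{jk}P^\ell_{jk}d_k^{\ell+1}+O_\prec(m^{-c})$ entrywise. In the third, dropping $\Pi_D^\perp$ changes the entries by $O_\prec(m^{-1/2})$ and leaves fresh Gaussian rows with covariance $\mathsf C^{\ell+1,j}+O_\prec(m^{-c})$. The matrix square root is $\frac12$-H\"older, so Eqs.~(\ref{eq:vrec}) and~(\ref{eq:cov}) give the claim for $\ell+1$. This completes (a).

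\emph{Local law.} By (b), only $O_\prec(\sqrt m)$ terms contribute to the sum in (c). Replacing $\bm g_\alpha,\bar v_\alpha$ by the Gaussian approximations just constructed therefore costs $O_\prec(m^{-c})\operatorname{Lip}f$. Given the lower layers, the resulting points of layer $\ell$ are independent and identically distributed. For a fixed subset of the box, $m^{-1/2}$ times the number of points in it is within $O_\prec(m^{-1/4})$ of its conditional mean, by Bernstein's inequality.

This mean is within $O_\prec(m^{-1/4})$ of the corresponding gate average. Indeed, the density of $z_\alpha$ at $\zeta/\sqrt m$ is $p_j^\ell+O_\prec(m^{-1/2})$. Given this value, the other entries of the row can be coupled to the law of $(Z_k)_{k\ne j}$ given $Z_j=0$ with error $O_\prec(m^{-1/4})$. The latter variables have positive variances, so the signs agree outside a set of probability $O_\prec(m^{-1/4})$.

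Apply this to all cells of a grid of mesh $m^{-c'}$, where $c'=1/(16N+8)$. There are $O_\prec(m^{1/8})$ cells, and $f$ varies by $O(m^{-c'}\operatorname{Lip}f)$ on each. Summing over the cells proves (c).
\end{proof}

Because (c) is uniform in $f$, the test function may depend on $r(0)$. Our test functions grow polynomially in $(G,\bar V)$ and vanish for $|\zeta_0|>CR(1+\|G\|+\|\bar V\|)$. A Lipschitz cutoff in $(G,\bar V)$ at a large power of $\log m$ leaves the empirical sum unchanged and alters the gate average by less than any power of $m$. We apply this cutoff without further comment.

\begin{lemma}\label{lem:sparse}
Let $H=JJ^{\mathsf T}$. Let $H^\circ_{\alpha\beta}=\Theta^\ell_{jk}$ if $\alpha=(\ell,i,j)$ and $\beta=(\ell,i,k)$ belong to the same neuron, and $H^\circ_{\alpha\beta}=0$ otherwise. Simultaneously for all index sets $\mathcal I$ with $|\mathcal I|\le2m^{2/3}$,
\begin{equation}
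\|(H-H^\circ)_{\mathcal I\mathcal I}\|+\|T_{\mathcal I\mathcal I}\|\prec m^{-1/6}.
\end{equation}
\end{lemma}

\begin{proof}
We use the net argument for restricted isometries~\cite{Baraniuk}. Condition on hidden preactivations that satisfy the forward estimates above, with $|z_\alpha|\le\log m$ and $\|z^\ell_k\|\le C\sqrt m$. Fix unit vectors $\xi,\xi'$ supported on $\mathcal I$. Backpropagating the scalar $\xi\cdot z$ gives $\gamma_j^\ell=\xi_j^\ell+s_j^\ell(A^{\ell+1})^{\mathsf T}\gamma_j^{\ell+1}$ with $\gamma^{L+1}_j=0$, and
\[
\xi^{\mathsf T}H\xi=\sum_{\ell,j,k}\hat\Sigma^{\ell-1}_{jk}\,\gamma^\ell_j\cdot\gamma^\ell_k,\qquad
\xi^{\mathsf T}T\xi'=\sum_{\ell,j}\xi_j'^{\,\ell}\cdot(A^{\ell+1})^{\mathsf T}\gamma_j^{\ell+1}.
\]
Put $\delta=m^{-1/6}\log m$. We show by downward induction that, outside a set of conditional probability $Ce^{-cm\delta^2}$,
\begin{equation}
\begin{gathered}
\gamma_j^\ell\cdot\gamma_k^\ell=\xi_j^\ell\cdot\xi_k^\ell+P^\ell_{jk}\,\gamma_j^{\ell+1}\cdot\gamma_k^{\ell+1}+O(\delta),\\
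m^{-1/2}z_k^\ell\cdot\gamma_j^\ell=O(\delta),\qquad
\xi_j'^{\,\ell}\cdot(A^{\ell+1})^{\mathsf T}\gamma_j^{\ell+1}=O(\delta).
\end{gathered}
\label{eq:rip}
\end{equation}
Sparsity gives $\|\xi\|_1\le2m^{1/3}$, so $m^{-1/2}z_k^\ell\cdot\xi_j^\ell=O(\delta)$ in every layer. This settles $\ell=L$. For $\ell<L$, conditioning gives
\[
(A^{\ell+1})^{\mathsf T}\gamma_j^{\ell+1}=Y_j-\Pi_XY_j+\Pi_X(A^{\ell+1})^{\mathsf T}\gamma_j^{\ell+1},\qquad Y_j=\tilde A^{\mathsf T}\gamma_j^{\ell+1}.
\]
The last term has norm $O(\delta)$, by the second estimate of Eq.~(\ref{eq:rip}) in layer $\ell+1$. The rows of $(Y_j)_j$ are independent centered Gaussians with covariance $\gamma_j^{\ell+1}\cdot\gamma_k^{\ell+1}/m$. Hence, with the stated probability, $Y_j$ has inner product $O(\delta)$ with any bounded number of prescribed vectors of bounded norm. We use an orthonormal basis of the range of $\Pi_X$ and the vectors $s_j^\ell\xi_k^\ell$, $s_j^\ell z_k^\ell/\sqrt m$, and $\xi_j'^{\,\ell}$. Bernstein's inequality also gives $(s_j^\ell Y_j)\cdot(s_k^\ell Y_k)=\hat P^\ell_{jk}\gamma_j^{\ell+1}\cdot\gamma_k^{\ell+1}+O(\delta)$. This proves Eq.~(\ref{eq:rip}).

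By the recursion for $\Theta^\ell$, it follows that $\xi^{\mathsf T}(H-H^\circ)\xi$ and $\xi^{\mathsf T}T\xi'$ are $O(\delta)$. There are $\exp(O(m^{2/3}\log m))$ choices of $\mathcal I$ and of $\xi,\xi'$ in a $\frac14$-net of its unit sphere. Since $m\delta^2=m^{2/3}\log^2m$, a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
We argue deterministically on the event of Lemmas~\ref{lem:init} and~\ref{lem:sparse}.

\emph{Step 1: moments and gate events.} Let primes denote values at $\theta_0+\Delta$, where $\|\Delta\|\le CR$. Let $\dot z'$ be the derivative of the preactivations there, computed with $\sigma'=s$, in a direction $\Upsilon$ with $\|\Upsilon\|\le C$. The norm bounds give $\|z'-z\|\le CR$ and $\|\dot z'\|\le C$. Put $\delta s=s'-s$, and let $\mathcal F$ be its support. With $e=\delta s\,z'$ and $\dot e=\delta s\,\dot z'$, we have $h'-h=s(z'-z)+e$ and $s'\dot z'=s\dot z'+\dot e$. Therefore, exactly,
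\begin{align*}
(z'-z)^{\ell+1}&=m^{-1/2}\Delta^{\ell+1}h^\ell+A^{\ell+1}[s(z'-z)+e]^\ell+m^{-1/2}\Delta^{\ell+1}(h'-h)^\ell,\\
\dot z'^{\,\ell+1}&=m^{-1/2}\Upsilon^{\ell+1}h^\ell+A^{\ell+1}[s\dot z'+\dot e]^\ell+m^{-1/2}\big[\Upsilon^{\ell+1}(h'-h)^\ell+\Delta^{\ell+1}(s'\dot z')^\ell\big].
\end{align*}
Solving these linear recursions in the hidden layers gives, in Euclidean norm,
\begin{equation}
z'-z=J\Delta+Te+O_\prec(m^{-1/2}),\qquad \dot z'=J\Upsilon+T\dot e+O_\prec(m^{-1/2}).
\label{eq:hidden}
\end{equation}
Next solve them up to the output, and insert Eq.~(\ref{eq:hidden}) in the last terms. This gives
\begin{align}
\sqrt m\,(u_j'-u_j-J_j\cdot\Delta)&=\sum_{\alpha\in j}g_\alpha e_\alpha+\mathcal B_j(\Delta,\Delta)+O_\prec(\|e\|+m^{-1/2}),\label{eq:out}\\
\sqrt m\,(\nabla u_j'-J_j)\cdot\Upsilon&=\sum_{\alpha\in j}g_\alpha\dot e_\alpha+\mathcal B_j(\Delta,\Upsilon)+\mathcal B_j(\Upsilon,\Delta)+O_\prec(\|e\|+\|\dot e\|+m^{-1/2}).\label{eq:grad}
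\end{align}
Here $\mathcal B_j(\Delta,\Upsilon)=\sum_{\ell=1}^L(\partial u_j/\partial z_j^{\ell+1})\cdot\Delta^{\ell+1}[s_j^\ell(J\Upsilon)_j^\ell]$ is a bilinear form of norm at most $C$. It describes the motion within a fixed activation pattern. On the gradient directions it reduces to odd pattern moments, so that Lemma~\ref{lem:init}(a) gives
\begin{equation}
\mathcal B_j(J_k,J_l)=\sum_{\ell=1}^L\hat B^{\ell+1}_{jk}\,\langle h_k^\ell,s_j^\ell v_{jl}^\ell\rangle\prec m^{-c}.
\label{eq:odd}
\end{equation}
The Cauchy--Schwarz inequality in Eq.~(\ref{eq:grad}) also yields
\begin{equation}
\|\nabla u'_j-J_j\|\prec m^{-1/2}(1+|\mathcal F|^{1/2}).
\label{eq:crude}
\end{equation}

\emph{Step 2: the number of switches.} Choose $q$ with $\|I-\eta\Theta_\tr\|<q<1$. Let $\Lambda=(\log m)^{C_0}$, with $C_0$ to be chosen. In this step the logarithmic factors hidden in $\prec$ depend neither on $C_0$ nor on $t$. Assume for all $\tau\le t$ that $\|r(\tau)\|\le q^\tau\|r(0)\|$, that $|\mathcal F(\tau)|\le\Lambda\sqrt m$, and that Eq.~(\ref{eq:crude}) holds at $\theta_\tau$. This is trivial for $t=0$. Every point $\theta_0+\Delta$ of the segment $[\theta_t,\theta_{t+1}]$ then satisfies
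\begin{equation}
\Delta=\sum_k\rho_kJ_k+\tilde\Delta,\qquad\|\rho\|\le CR,\qquad\|\tilde\Delta\|\prec\Lambda^{1/2}m^{-1/4}.
\label{eq:Delta}
\end{equation}
Thus Step 1 applies on the segment, and
\[
z'_\alpha-z_\alpha=m^{-1/2}\rho\cdot v_\alpha+E_\alpha,\qquad E=J\tilde\Delta+Te+O_\prec(m^{-1/2}).
\]
Let $\lambda\ge1$ be a power of $\log m$ that bounds all $|\rho\cdot v_\alpha|$. For $\alpha\in\mathcal F$ we have $|z_\alpha|+|z'_\alpha|=|z_\alpha'-z_\alpha|$, so
\[
|e_\alpha|\le|\kappa|\big[(\lambda m^{-1/2}-|z_\alpha|)_++|E_\alpha|\big].
\]
The first term has Euclidean norm $\prec m^{-1/4}$, by Lemma~\ref{lem:init}(b). Since $Te$ in a given layer involves only lower layers, induction over the layers gives $\|e\|+\|E\|\le\lambda'\Lambda^{1/2}m^{-1/4}$. Here $\lambda'$ is a power of $\log m$ independent of $C_0$.

Put $\nu=2\lambda+4\lambda'$. If $\alpha\in\mathcal F$, then either $|z_\alpha|\le\nu m^{-1/2}$ or $|E_\alpha|\ge\nu m^{-1/2}/2$. Counting the two cases separately, as in Ref.~\cite{AllenZhu}, we obtain
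\[
|\mathcal F|\le C\nu\sqrt m+4m\|E\|^2/\nu^2\le C\nu\sqrt m+\tfrac14\Lambda\sqrt m\le\Lambda\sqrt m
\]
once $C_0$ is large enough.

Along the segment the outputs are piecewise polynomial, and backpropagation gives their derivative at all but finitely many points. (A preactivation that vanishes on an interval has zero derivative there, so its gate value is irrelevant.) Integrating and using Eq.~(\ref{eq:crude}), we find $u(t+1)-u(t)=\eta[\Theta+O_\prec(\Lambda^{1/2}m^{-1/4})]\,r(t)$. Hence $\|r(t+1)\|\le q\|r(t)\|$, and the induction closes.

We now absorb $\Lambda$ into $\prec$. At all times $|\mathcal F(t)|\prec\sqrt m$ and $\|e\|+\|\tilde\Delta\|\prec m^{-1/4}$. The same recursion for $r$ gives $\sum_t\|r(t)-r^\circ(t)\|\prec m^{-1/4}$, where $r^\circ(0)=r(0)$.

\emph{Step 3: the gates decouple.} Restrict the second relation of Eq.~(\ref{eq:hidden}) to $\mathcal F$. Lemma~\ref{lem:sparse} gives
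\begin{equation}
\|\dot e-\delta s\,J\Upsilon\|\prec m^{-1/6}\|\dot e\|+m^{-1/2}.
\label{eq:edot}
\end{equation}
Since $\|g_{\mathcal F}\|\prec m^{1/4}$, Eq.~(\ref{eq:grad}) for all unit vectors $\Upsilon$ implies
\begin{equation}
\nabla u_j(\theta_t)=J_j+m^{-1/2}\sum_{\alpha\in j}g_\alpha\,\delta s_\alpha(t)\,J_\alpha+O_\prec(m^{-5/12}).
\label{eq:gradfine}
\end{equation}
Let $\zeta_\alpha(t)=\sqrt m\,z_\alpha(\theta_t)$. Sum the gradient steps using Eq.~(\ref{eq:gradfine}), and insert the result into the first relation of Eq.~(\ref{eq:hidden}). We obtain
\begin{equation}
\zeta_\alpha(t)=\zeta_\alpha(0)+\eta\sum_{\tau<t}\sum_kr_k(\tau)\Big[v_{\alpha k}+\sum_{\beta\in k}H^\circ_{\alpha\beta}\,g_\beta\,\delta s_\beta(\tau)\Big]+\epsilon_\alpha(t),
\qquad\|\epsilon(t)_{\mathcal I}\|\prec m^{1/12},
\label{eq:micro}
\end{equation}
for all $t$ and all $\mathcal I$ with $|\mathcal I|\le m^{2/3}$. Indeed, by Lemma~\ref{lem:sparse}, replacing $H$ by $H^\circ$ costs $m^{-1/6}m^{1/4}$, and $\sqrt m\,Te$ costs $m^{1/2}m^{-1/6}m^{-1/4}$. The remainders of Eqs.~(\ref{eq:gradfine}) and~(\ref{eq:hidden}) cost $m^{1/2}m^{-5/12}$ and $1$.

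Call a neuron \emph{exceptional at time $t$} if $|\epsilon_\alpha(t)|>m^{-1/12}$ on some input, or if $|z_\alpha|\le m^{-1/3}$ on two inputs. By Eq.~(\ref{eq:micro}) and Lemma~\ref{lem:init}(b), there are $O_\prec(m^{1/3})$ such neurons. If $\alpha\in\mathcal F(t)$ belongs to any other neuron, then
\begin{equation}
|\zeta_\alpha(0)|+|\zeta_\alpha(t)|\le CR\,(1+\|\bm g_\alpha\|+\|\bar v_\alpha\|)\prec1 .
\label{eq:reach}
\end{equation}
In particular, a nonexceptional neuron can be switched only on the single input, if any, with $|z_\alpha|\le m^{-1/3}$.

\emph{Step 4: reduction to gate moments.} Define $M^m$, $Q^m$, and $U^m$ as in Eq.~(\ref{eq:moments}), with $\gate{\cdot}_j$ replaced by $m^{-1/2}\sum_{\alpha\in j}$ and with the true values $\delta s_\alpha(t)$, $\zeta_\alpha(t)$, $g_\alpha$, $\bar v_\alpha$. By Eq.~(\ref{eq:micro}), any $O_\prec(m^{1/3})$ neurons contribute $O_\prec(m^{-1/6})$ to these sums. For the nonexceptional neurons, use Eq.~(\ref{eq:reach}) and apply Lemma~\ref{lem:init}(c) to a Lipschitz majorant of the summand. This gives, for all $t$,
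\begin{equation}
m^{-1/2}|\mathcal F(t)|+\|M^m(t)\|+\|U^m(t)\|\le CR,\qquad\|Q^m(t)\|\le CR^2 .
\label{eq:nolog}
\end{equation}

Take $\Upsilon=J_k$. Then $\|\delta s\,J\Upsilon\|\prec m^{-1/4}$, so Eq.~(\ref{eq:edot}) gives $\|\dot e\|\prec m^{-1/4}$ and $\|\dot e-\delta s\,J\Upsilon\|\prec m^{-5/12}$. By Eqs.~(\ref{eq:odd}) and~(\ref{eq:Delta}), the terms $\mathcal B_j$ in Eqs.~(\ref{eq:out}) and~(\ref{eq:grad}) are $O(m^{-c})$. Using $\delta s_\alpha(s_\alpha-\bar s)=-\delta s_\alpha^2/2$, we conclude that
\begin{align}
\sqrt m\,[u_j(t)-u_j(0)-J_j\cdot(\theta_t-\theta_0)]&=Q_j^m(t)+O(m^{-c}),\label{eq:Qm}\\
\sqrt m\,[\nabla u_j(\theta_t)-J_j]\cdot J_k&=M^m_{jk}(t)-\delta_{jk}U^m_j(t)+O(m^{-c}).\label{eq:Rm}
\end{align}
Only exceptional neurons are switched on two inputs. Equation~(\ref{eq:gradfine}) and Lemma~\ref{lem:sparse} therefore give $\sqrt m\,[\nabla u_j(\theta_t)-J_j]\cdot[\nabla u_k(\theta_t)-J_k]=2\delta_{jk}U_j^m(t)+O_\prec(m^{-1/6})$. Adding the linear and quadratic terms,
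\begin{equation}
\sqrt m\,[K(t)-K(0)]=M^m(t)+M^m(t)^{\mathsf T}+O(m^{-c}).
\label{eq:Km}
\end{equation}

Let $\psi^m=\sqrt m\,(u-u^\lin)$, and define $F^m$ as in Eq.~(\ref{eq:psi}) from $r,M^m,Q^m,U^m$. Multiply Eq.~(\ref{eq:Rm}) by $\eta r_j$, sum over $j$ and over the steps, and add Eq.~(\ref{eq:Qm}). This yields
\begin{equation}
\psi^m(t)=F^m(t)+O(m^{-c})-\eta K(0)\chi\sum_{\tau<t}\psi^m(\tau).
\label{eq:psim}
\end{equation}
The vector $Y(t)=\eta\chi\sum_{\tau<t}\psi^m(\tau)$ obeys $Y(t+1)=(I-\eta\chi K(0))Y(t)+\eta\chi[F^m(t)+O(m^{-c})]$. The linear part is a contraction on the training coordinates. Hence $\sup_t\|\psi^m\|\le C\sup_t\|F^m\|+O(m^{-c})$. The theorem now follows from Eqs.~(\ref{eq:nolog}) and~(\ref{eq:Km}).
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Let $c_1\le1/12$ be an exponent for which Lemma~\ref{lem:init}(c) holds. Put $\delta=m^{-c_1/2}$ and $t_*=\lfloor(c_1/4)\log_2m\rfloor$. Run Eq.~(\ref{eq:gate}) with an arbitrary prescribed sequence of slopes from $\{\sigma_-,\sigma_+\}$ in place of $s(\zeta_t)$. Let $\mathfrak d(\ell,\zeta_0,G,\bar V)$ be the minimum of $|\zeta_t|$ over all such sequences and all $0\le t\le t_*$. This margin has Lipschitz constant $\prec1$. For fixed $(G,\bar V)$, the set $\{\zeta_0:\mathfrak d\le3\delta\}$ has length at most $12\cdot2^{t_*}\delta\le12m^{-c_1/4}$. Lemma~\ref{lem:init}(c), applied to a Lipschitz majorant of $\mathbf 1_{\{\mathfrak d\le2\delta\}}$, shows that only $O_\prec(m^{1/2-c_1/4})$ indices $\alpha$ have margin at most $2\delta$.

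Discard the $O_\prec(m^{1/3})$ neurons that are exceptional at some time $t\le t_*$, and consider a remaining index $\alpha$. If $|z_\alpha|>m^{-1/3}$, then neither the true path nor the solution of Eq.~(\ref{eq:gate}) switches up to time $t_*$. Otherwise no other gate of the same neuron switches in that time. In this case Eq.~(\ref{eq:micro}) is the summed form of Eq.~(\ref{eq:gate}), with $(G,\bar V)=(\bm g_\alpha,\bar v_\alpha)$ and an additive error at most $2m^{-1/12}<\delta$. If the margin exceeds $\delta$, induction on $t$ shows that the two paths have the same gates up to time $t_*$ and differ by at most $2m^{-1/12}$.

Let $f$ be one of the integrands in Eq.~(\ref{eq:moments}) at a time $t\le t_*$. The gates are locally constant on $\{\mathfrak d>0\}$, so $f\cdot\min\{1,(\mathfrak d/\delta-1)_+\}$ has Lipschitz constant $\prec1/\delta$. Lemma~\ref{lem:init}(c) applies to this product with error $O_\prec(m^{-c_1/2})$. The discarded neurons and the region $\{\mathfrak d\le2\delta\}$ contribute $O(m^{-c})$. Therefore
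\begin{equation}
(M^m,Q^m,U^m)(t)=(M,Q,U)(t)+O(m^{-c})\qquad(t\le t_*).
\end{equation}
Together with Eq.~(\ref{eq:Km}), this proves the formula for $K$.

Now let $t>t_*$. By Eq.~(\ref{eq:nolog}), the terms $\tau\ge t_*$ of the sum in $F^m$ total $O_\prec(q^{t_*})=O(m^{-c})$. The quantity $\delta s_t\,\zeta_t=\sigma(\zeta_t)-s(\zeta_0)\zeta_t$ is Lipschitz in $\zeta_t$. Applying Eq.~(\ref{eq:micro}) on $\mathcal F(t)\cup\mathcal F(t_*)$ gives
\[
\|Q^m(t)-Q^m(t_*)\|\prec m^{-1/2}\big(\sqrt m\,q^{t_*}+m^{1/4}m^{1/12}\big)=O(m^{-c}).
\]
The same reasoning for Eq.~(\ref{eq:gate}) gives $\|F(t)-F(t')\|\le C\|r(0)\|^2q^{t'}$ for $t\ge t'$. Thus $F(\infty)$ exists, and $\sup_t\|F^m(t)-F(t)\|=O(m^{-c})$.

Subtract Eq.~(\ref{eq:psi}) from Eq.~(\ref{eq:psim}). The contraction used above and $K(0)-\Theta\prec m^{-1/2}$ give $\sup_t\|\psi^m(t)-\psi(t)\|=O(m^{-c})$. The parameters converge because the steps are summable, so the bound includes $t=\infty$. Finally, the same contraction shows that $\eta\sum_{\tau<t}\psi_\tr(\tau)\to\Theta_\tr^{-1}F_\tr(\infty)$, which gives $\psi(\infty)$.
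\end{proof}

\subsection{Proof of Theorem 3}

We begin with a criterion used in both parts. Rescaling $\zeta_0$ shows that $\Gamma(t;r)$ and $\psi(t;r)$ are positively homogeneous in $r$, of degrees one and two. They are also continuous in $r$. Indeed, for fixed $r,G,\bar V$, the path avoids zero for all but countably many $\zeta_0$. Dominated convergence then applies for finite $t$, and $\psi(t)\to\psi(\infty)$ locally uniformly.

Let $f$ be any continuous function that is positively homogeneous of degree $k>0$, and suppose that $f(r)\ne0$ for some $r$. The Gaussian convolution $y\mapsto\EE f(\chi(y-Z))$ is real analytic, and $\lambda^{-k}\EE f(\lambda r-\chi Z)\to f(r)$ as $\lambda\to\infty$. Hence $\EE f(\mathsf r)\ne0$ for almost every $y$. In each part it therefore suffices to find one residual with a nonzero coefficient.

\begin{proof}[Proof of Theorem 3(a)]
Given the hidden layers, $u(0)\sim\mathcal N(0,\hat\Sigma^L)$. So the laws of $r(0)$ and $\mathsf r$ are within $O(m^{-c})$ in total variation, and both have bounded moments. For fixed $t$, the moments of $K(t)$ grow at most polynomially in $m$, so the complement of $\Omega$ is negligible. Theorem~\ref{thm:closure} now gives the convergence of the mean.

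Write
\begin{equation}
b=\eta\,r\cdot\bar V,\qquad\omega=\tfrac12\eta\kappa\,r_j\Theta^\ell_{jj}G_j .
\label{eq:bomega}
\end{equation}
The first step is $\zeta_1=\zeta_0+b+\omega\sgn\zeta_0$. Counting upward and downward crossings,
\[
\kappa^{-1}\!\int\delta s_1\dd\zeta_0=(b-\omega)_+-(-b-\omega)_+=b-\sgn(b\omega)\min\{|b|,|\omega|\}.
\]
The law of $(b,\omega)$ is invariant under a joint change of sign, so $\EE[b^2\omega]=0$. It follows that
\begin{equation}
r^{\mathsf T}\Gamma(1;r)\,r=-\sum_{j,\ell}\frac{4p_j^\ell}{\eta^2\Theta^\ell_{jj}}\,\EE\big[\,|b\omega|\min\{|b|,|\omega|\}\,\big|\,Z_j=0\big]\le0 .
\end{equation}
Fix a training index $j$. In layer $L$ all entries of $G$ equal one standard Gaussian $a$. Thus $b/\eta=a\,\phi(r)+r\cdot\Xi$, where $\phi$ is one of finitely many linear forms, selected by the gates. The coefficient of $r_j$ in $\phi$ is $\bar s\,\Theta^L_{jj}$, which is nonzero if $\bar s\neq0$. If $r_j\ne0$ and none of these forms vanishes at $r$, then $b\omega\ne0$ almost surely, and the inequality is strict. The criterion above completes the proof.
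\end{proof}

\begin{proof}[Proof of Theorem 3(b)]
On $\Omega_1=\{\|K(0)-\Theta\|\le m^{-2/5}\}$ we have
\[
u^\lin(\infty)=u(0)+K(0)_{\cdot,\tr}K(0)_\tr^{-1}(y-u(0))_\tr .
\]
Reversing the sign of $W^{L+1}$ preserves $K(0)$ and reverses $u(0)$, so the terms containing $u(0)$ have mean zero on $\Omega_1$. By Taylor expansion and $\EE K(0)=\Theta+O(m^{-3/4})$, the remaining term has mean $\Theta_{\cdot,\tr}\Theta_\tr^{-1}y_\tr+O(m^{-3/4})$. The set $\Omega_1\setminus\Omega$ is negligible. Theorem~\ref{thm:closure} and the total variation bound above give Eq.~(\ref{eq:bias}).

To find a nonzero coefficient, let $r$ be an eigenvector of $\Theta_\tr$ for its smallest eigenvalue. Then $r^\circ(t)=\gamma^tr$ with $0\le\gamma<1$. Choose $j$ with $r_j\ne0$ and a unit vector $n\perp x_j$. Take as the only test input $x_*=x_j+\varepsilon n$, with small $\varepsilon\ne0$. The gate equation for $x_*$ has no self-action term, and the symmetry $(\zeta_0,G,\Xi)\mapsto-(\zeta_0,G,\Xi)$ gives $Q_*=0$. Hence
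\[
\psi_*(\infty)=\eta\sum_\tau\sum_kr_k^\circ(\tau)M_{k*}(\tau)-\Theta_{*,\tr}\Theta_\tr^{-1}F_\tr(\infty).
\]

Let $\varepsilon\to0^\pm$. The covariances in Eqs.~(\ref{eq:cov}) and~(\ref{eq:V}) converge to those with $x_*=x_j$. So the last term tends to $F_j(\infty)$, and $G_*-G_j$ and $\Xi_*-\Xi_j$ tend to zero in $L^2$. For $k\ne j$, given $Z_k=0$, also $S_*-S_j\to0$ in probability, and thus $M_{k*}\to M_{kj}$.

For $k=j$, regard $Z$ in each layer as a Gaussian process indexed by the input. Then $Z_*=Z_j+\varepsilon Z'+o(\varepsilon)$ in $L^2$, where $Z'$ is a nondegenerate Gaussian independent of $Z_j$. This is clear in the first layer. It passes to the next layer because $\sigma(Z_*)=\sigma(Z_j)+\varepsilon S_jZ'+o(\varepsilon)$ in $L^2$, with $S_jZ'$ nonzero and orthogonal to $\sigma(Z_j)$. Given $Z_j=0$, the gate $S_*$ therefore tends to $s(\pm Z')$, and the average of these two limits is $\bar s$. So the average of the two one-sided limits of $M_{j*}$ is $M_{jj}$. By dominated convergence in $\tau$, the average of the two one-sided limits of $\psi_*(\infty)$ is $-D_j$, where
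\[
D_j=Q_j(\infty)-\eta\sum_\tau r_j^\circ(\tau)U_j(\tau).
\]

It remains to show that $D_j\ne0$. In the notation of Eq.~(\ref{eq:bomega}), the gate equation reads $\zeta_{t+1}=\zeta_t+\gamma^t(b+\omega\sgn\zeta_t)$. Let $\iota_t$ be the indicator of $\delta s_t\ne0$. Then $\delta s_t\,\zeta_t=\kappa\,\iota_t|\zeta_t|$, and
\[
r_jD_j=\sum_\ell\frac{2p_j^\ell}{\eta\Theta^\ell_{jj}}\,\EE[\omega\,\Phi(b,\omega)\mid Z_j=0],\qquad
\Phi(b,\omega)=\int\Big[\lim_{t\to\infty}\iota_t|\zeta_t|-\omega\sum_\tau\gamma^\tau\iota_\tau\Big]\dd\zeta_0 .
\]
Reflecting $\zeta_0$ shows that $\Phi$ is even in $b$. By the sign symmetry of $(b,\omega)$, the expectation equals that of $\frac12|\omega|\,[\Phi(|b|,|\omega|)-\Phi(|b|,-|\omega|)]$. Since $\omega\ne0$ almost surely, it suffices to prove $\Phi(b,\omega)<\Phi(b,-\omega)$ for $b\ge0$ and $\omega>0$.

If $b<\omega$, the gate with parameter $\omega$ repels on both sides and never switches, so $\Phi(b,\omega)=0$. With parameter $-\omega$ both terms of $\Phi$ are nonnegative. A set of positive length switches at the first step, so the first term is positive if $\gamma=0$ and the second is positive if $\gamma>0$.

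If $b\ge\omega$, the paths are nondecreasing for both parameters $\omega'=\pm\omega$. Put $\Lambda_t=\sum_{\tau<t}\gamma^\tau$ and $\mathcal S=\sum_\tau\gamma^\tau\Lambda_\tau\le\Lambda_\infty^2/2$. Then $\iota_t=1$ exactly when $-(b-\omega')\Lambda_t<\zeta_0\le0$. For $\zeta_0\le0$ we have $\zeta_t=\zeta_0+(b-\omega')\Lambda_t+2\omega'\sum_{\tau<t}\gamma^\tau\iota_\tau$. Integration gives
\[
\Phi(b,\omega')=\tfrac12(b-\omega')^2\Lambda_\infty^2+\omega'(b-\omega')\,\mathcal S,\qquad
\Phi(b,\omega)-\Phi(b,-\omega)=-2b\omega\,(\Lambda_\infty^2-\mathcal S)<0 .
\]

Thus $r_jD_j<0$. For at least one sign of $\varepsilon$, we have $\psi_*(\infty;r)\ne0$ for all small $\varepsilon$ of that sign. The criterion above completes the proof.
\end{proof}

\end{document}
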